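# Testing the equality of estimable parameters across many short time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimable parameter of degree $m$ can be compared across a large number $k$ of populations with only $2m$ observations from each, provided that these are independent. This paper treats the case in which each population supplies one short stationary time series with its own unknown dynamics. It is shown that a bounded stretch of such a series reproduces exactly, in expectation and up to a positive weight, an independent sample from its marginal law. This holds for ergodic processes of known finite rank $d$, such as nondegenerate hidden Markov models, and for finite Markov chains with positive transition probabilities. For polynomial kernels, it also holds for autoregressions of known order with distinct nonzero roots and i.i.d. innovations having enough moments. Under moment and nondegeneracy conditions, asymptotically exact and consistent tests with a fixed series length follow. The length required is also studied, for bounded kernels satisfying an algebraic condition met by means, variances and Gini mean differences. It is exactly $2m(s-1)+2$ for chains with $s$ states, however weak the dependence, and lies between $2md+1$ and $2md+6d^3$ for rank $d\ge2$. If two different ranks are allowed, no bounded length suffices.

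## 1 Introduction

Many data sets consist of a large number of groups with a few observations in each. Tests designed for this regime compare means (Boos and Brownie, 1995; Akritas and Papadatos, 2004) or whole distributions (Zhan and Hart, 2014). Romero-Madroñal, Sillero-Denamiel and Jiménez-Gamero (2025) gave a single procedure for all parameters that are expectations of a kernel of degree $m$. It rests on an unbiased estimator of the squared parameter, which is available from $2m$ independent observations. The first problem they leave open is dependence within the groups, as in time series and panel data.

When the series are short, this is a problem of identification. Serial correlation and differences between populations have the same visible effect: observations from one group resemble each other. For means, the null expectation of their statistic becomes an average of autocovariances, which does not decrease with $k$. Spacing the observations reduces this bias, but any residual bias eventually dominates a standard error of order $k^{-1/2}$.

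The literature on panels with heterogeneous dynamics reflects this difficulty. Okui and Yanagi (2019) recover the distribution of individual means and autocovariances by letting the length of the series grow. For a fixed length, results concern particular models: binary chains (Browning and Carro, 2014) and first-order autoregressions with random coefficients (Pesaran and Yang, 2024; Tang and Yu, 2026). Chamberlain (2022) and Lee (2025) show that point identification fails when only sequential moment restrictions are imposed. An exact stationary draw can be extracted from an unknown Markov chain (Lovász and Winkler, 1995), but only after a random and unbounded number of steps.

In this work it is shown that dependence can be removed exactly within a bounded window. We construct signed statistics whose expectation is that of a function of independent observations, multiplied by a weight that depends on the process but not on the function. The weight is unknown and varies across populations, yet it does not affect the null hypothesis. The construction is carried out for ergodic processes of known finite rank, for finite Markov chains and, with polynomial kernels, for autoregressions with i.i.d. innovations. No feature of the dynamics is estimated.

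We then ask how long the series must be. Under an algebraic condition on the kernel, the rule $n\ge 2m$ becomes $n\ge 2m(s-1)+2$ for chains with $s$ states, and this is necessary as well as sufficient. For rank $d$, the threshold is $2md$ up to a term that does not depend on $m$. Among classes defined by a set of admissible ranks, a bounded length suffices if and only if the set has one element.

Several ingredients are borrowed. Navascués and Vértesi (2018) used central polynomials of matrix algebras to excise a block from a matrix product state. That operation leaves the remaining sites dependent. We combine it with Razmyslov's device for absorbing traces (Razmyslov, 1994) and with the adjugate of the transition operator, which makes the retained observations independent. Our lower bounds count degrees of nonnegative polynomials that vanish on the null hypothesis. McCormack (2025) did so for unbiased tests with one multinomial sample, and Casalaina-Martin et al. (2017) used related algebra for elicitation. The additional work here concerns the factorization of these polynomials and their behaviour at chains with an absorbing state.

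The paper is organized as follows. Section 2 defines the test statistic, and Section 3 constructs the estimators it needs. Section 4 gives its asymptotic distribution and power. Section 5 studies the minimal length of the series. Section 6 discusses computation, and Section 7 concludes. All proofs are in Section 8, and the classical results they use are stated in the appendix.

## 2 Test statistic

Let $E$ be a Borel subset of a Polish space. For $i=1,\dots,k$, we observe the first $n$ terms $\mathbf X_i=(X_{i1},\dots,X_{in})$ of a strictly stationary $E$-valued process with law $P_i$. The series $\mathbf X_1,\dots,\mathbf X_k$ are independent. Limits are taken as $k\to\infty$ with $n$ fixed, and the $P_i$ may change with $k$.

For a stationary law $P$, let $P^{(n)}$ be the law of its first $n$ terms and $\mu_P$ its marginal law. Given a symmetric kernel $h:E^m\to\mathbb R$, put
$$\theta(P)=\theta(\mu_P)=\int h\,d\mu_P^{\otimes m},\qquad \theta_i=\theta(P_i).$$
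The hypothesis $H_0:\theta_1=\dots=\theta_k$ states that $D_k=k^{-1}\sum_i(\theta_i-\bar\theta)^2$ is zero, where $\bar\theta=k^{-1}\sum_i\theta_i$.

Under dependence, $\theta^2$ generally has no unbiased estimator (see Section 6). We ask instead for three statistics $U_0,U_1,U_2$ on $E^n$ and a weight $w(P)\ge0$ such that
$$\mathbb E_P(U_j)=w(P)\,\theta(P)^j,\qquad j=0,1,2. \tag{1}$$
Write $U_{ij}=U_j(\mathbf X_i)$, $\bar U_j=k^{-1}\sum_iU_{ij}$ and $w_i=w(P_i)$. The proposed statistic is
$$T_k=\bar U_2-\bar U_1^2/\bar U_0 .$$
Here and below, a ratio with zero denominator is set to zero. The statistic estimates the weighted variance
$$D_k^w=\frac1k\sum_{i=1}^kw_i(\theta_i-\theta_w)^2,\qquad \theta_w=\frac{\sum_iw_i\theta_i}{\sum_iw_i}.$$
Under $H_0$ we have $D_k^w=0$, whatever the weights. In general, $D_k^w\ge(\min_iw_i)D_k$.

**Assumption 1.** Equation (1) holds for $P_1,\dots,P_k$. For some constant $M$ and all $i,j,k$, we have $|\theta_i|\le M$, $\mathbb E(U_{ij}^4)\le M$ and $k^{-1}\sum_iw_i\ge1/M$.

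**Lemma 1.** *Under Assumption 1, $T_k=D_k^w+O_{\mathbb P}(k^{-1/2})$.*

Hence the test that rejects when $T_k>k^{-1/4}$ has type I error tending to zero. Its power tends to one whenever $D_k^w$ stays away from zero. It remains to find statistics satisfying (1).

## 3 Exact decoupling

A *decoupling rule* of order $r$ and length $n$ for a class $\mathcal C$ of stationary laws assigns to each bounded measurable $F:E^r\to\mathbb R$ a bounded statistic $U(F)$ on $E^n$, so that
$$\mathbb E_P\{U(F)\}=w(P)\int F\,d\mu_P^{\otimes r},\qquad P\in\mathcal C. \tag{2}$$
The rule does not depend on $P$, and the weight $w(P)\ge0$ does not depend on $F$. With $r=2m$, the statistics $U_0=U(1)$, $U_1=U(h\otimes1)$ and $U_2=U(h\otimes h)$ satisfy (1).

A *representation of size $d$* of $P$ consists of a row vector $\pi$, a column vector $v$ and a linear map $g\mapsto A_g$, from bounded measurable functions on $E$ to real $d\times d$ matrices, such that
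$$\mathbb E_P\{g_1(X_1)\cdots g_l(X_l)\}=\pi A_{g_1}\cdots A_{g_l}v\qquad\text{for all } l\ge0. \tag{3}$$
The *rank* of $P$ is the smallest such $d$ (Heller, 1965; Jaeger, 2000). Let $\mathcal F_d$ be the class of stationary ergodic laws of rank $d$.

The class $\mathcal F_1$ consists of the i.i.d. sequences. A hidden Markov model with $d$ states, irreducible transition matrix $\Gamma$ and arbitrary emission laws $\lambda_1,\dots,\lambda_d$ satisfies (3) with $A_g=\operatorname{diag}(\int g\,d\lambda_a)\Gamma$. Its stationary version belongs to $\mathcal F_d$ if $\Gamma$ is invertible and the $\lambda_a$ are linearly independent, because the bilinear form $\mathbb E\{g_1(X_1)g_2(X_2)\}$ then has rank $d$.

**Theorem 1.** *For all $d,r\ge1$, the class $\mathcal F_1\cup\dots\cup\mathcal F_d$ has a decoupling rule of order $r$ and length*
$$n=rd+(d-1)(6d^2-1).$$
*Its weight is positive on $\mathcal F_d$ and zero at smaller ranks.*

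For $d=1$ the length is $r$, as for ordinary $U$-statistics. When the state of the chain is observed, the rule is shorter and no condition on the rank is needed.

**Theorem 2.** *Let $E=\{1,\dots,s\}$ with $s\ge2$. The stationary irreducible Markov chains on $E$ have a decoupling rule of order $r$ and length*
$$n=r(s-1)+2 .$$
*Its weight is positive whenever all transition probabilities are positive.*

Autoregressions usually have infinite rank, but they can be decoupled for polynomial functions. This covers means, variances and higher moments. Consider the stationary solutions of
$$\prod_{a=1}^p(1-\rho_aB)\,(X_j-c)=\xi_j,\qquad |\rho_a|<1, \tag{4}$$
where $B$ is the backshift operator and the polynomial has real coefficients. The $\xi_j$ are i.i.d. with mean zero and variance $\sigma^2>0$. The roots $\rho_a$, the mean $c$ and the law of $\xi_j$ are unknown and may differ across populations.

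**Theorem 3.** *For all $p,r,\ell\ge1$ there are a length $n$ and a rule $U$ with the following properties.*

1. *For each polynomial $F$ on $\mathbb R^r$ of total degree at most $\ell$, $U(F)$ is a polynomial of degree at most $\ell+2p$ in $X_1,\dots,X_n$.*
2. *Equation (2) holds for these $F$ and every process (4) with $\mathbb E|\xi_j|^{\ell+2p}<\infty$.*
3. *The weight is positive if $\rho_1,\dots,\rho_p$ are distinct and nonzero. For $p=1$ it is always positive.*

## 4 Asymptotic distribution and power

Let $\hat\theta=\bar U_1/\bar U_0$, and define
$$L_i=U_{i2}-2\theta_wU_{i1}+\theta_w^2U_{i0},\qquad \hat L_i=U_{i2}-2\hat\theta U_{i1}+\hat\theta^2U_{i0}.$$
The average of the $\hat L_i$ is $T_k$. The variance $V_k=k^{-1}\sum_i\mathbb V(L_i)$ is estimated by $S_k^2=k^{-1}\sum_i(\hat L_i-T_k)^2$. We set $\mathcal T_k=\sqrt k\,T_k/S_k$. As usual, $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

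**Theorem 4.** *Suppose that Assumption 1 holds and that $\liminf V_k>0$. Then, for every $\alpha\in(0,1)$,*
$$\mathbb P(\mathcal T_k>z_{1-\alpha})-\Phi\left(\frac{\sqrt k\,D_k^w}{\sqrt{V_k}}-z_{1-\alpha}\right)\to0 .$$
*In particular, $\mathcal T_k$ is asymptotically standard normal under $H_0$. If the weights are bounded away from zero, the power tends to one whenever $\sqrt k\,D_k\to\infty$.*

This is the rate that Romero-Madroñal et al. (2025) obtain for independent samples of bounded size. The next result shows that it cannot be improved.

**Proposition 1.** *Let $\theta(P)\ne\theta(P')$ and $\chi^2(P'^{(n)}\,\|\,P^{(n)})<\infty$, and let $\delta_k=o(k^{-1/2})$. For any sequence of tests, the minimum power over the configurations in $\{P,P'\}^k$ with $D_k\ge\delta_k$ is at most the rejection probability at $(P,\dots,P)$ plus $o(1)$.*

## 5 Minimal length of the series

In this section $h$ is bounded. We call $\theta$ *testable at length $n$* in $\mathcal C$ if the following holds for every finite $\mathcal K\subset\mathcal C$ and every $\delta>0$. There are tests whose type I error under $H_0$, and whose type II error under $D_k\ge\delta$, tend to zero uniformly over $P_1,\dots,P_k\in\mathcal K$. Let $n^*(\mathcal C)$ be the least such $n$, possibly infinite.

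The definition is deliberately weak, which strengthens the lower bounds. Each upper bound below is attained by a single test that uses neither $\mathcal K$ nor $\delta$. Below each lower bound, there are $\mathcal K$ and $\delta$ for which the minimum power of any test is at most its size plus $o(1)$.

A lower bound in terms of $m$ must exclude parameters such as the cube of a mean, whose equality is a hypothesis of lower degree. For a finite set $E_0\subset E$ with $s$ points, $\theta$ is a polynomial in $s-1$ affine coordinates on the simplex of laws on $E_0$.

**Assumption 2.** There are a set $E_0\subset E$ with $s\ge2$ points and $t\in\mathbb R$ such that, on the simplex of $E_0$, the polynomial $\theta-t$

1. has degree $m$ and does not vanish at a vertex;
2. is a product of pairwise nonproportional irreducible real polynomials, each of which takes both signs on the open simplex.

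**Remark 1.** The assumption holds for the mean of any function that is not constant on $E_0$.

It also holds for the variance and the Gini mean difference on any finite $E_0\subset\mathbb R$ with $s\ge2$, taking $0<t<\max\theta$. These are concave quadratics that vanish at the vertices. If $\theta-t$ factors, its factors define two distinct parallel hyperplanes. The slab between them meets the simplex and contains no vertex, so both factors change sign.

More generally, it holds if $\theta$ has degree $m$ and is not a composition $g\circ f$ of complex polynomials with $g$ univariate of degree at least two. By Bertini's theorem, $\theta-t$ is then irreducible for all but finitely many $t$ (Schinzel, 2000, Section 3.3).

For $\varepsilon>0$, let $\mathcal M_\varepsilon$ be the class of stationary chains on $E_0$ whose transition probabilities are positive and satisfy $|\Gamma_{xy}-\Gamma_{x'y}|<\varepsilon$ for all $x,x',y$. For small $\varepsilon$, these chains are close to independent sampling.

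**Theorem 5.** *Under Assumption 2, for every $\varepsilon>0$,*
$$n^*(\mathcal M_\varepsilon)=2m(s-1)+2 .$$

Thus comparing means takes exactly $2s$ observations per chain, and comparing variances or Gini mean differences takes exactly $4s-2$. With independent data, 2 and 4 suffice for every $s$. Letting $s$ grow shows that no bounded length suffices to compare means over all Markov chains on an infinite state space.

**Theorem 6.**

(a) *Under Assumption 2, for every $d\ge2$,*
$$2md+1\le n^*(\mathcal F_d)\le 2md+(d-1)(6d^2-1).$$

(b) *Let $\theta$ be nonconstant, and let $\mathcal D$ be a nonempty set of positive integers. Then $n^*(\bigcup_{d\in\mathcal D}\mathcal F_d)$ is finite if and only if $\mathcal D$ has one element.*

Under the assumptions of Theorem 4, the test built from Theorem 1 keeps its level when some populations have rank below $d$. It gives those populations zero weight. Part (b) shows that some loss of this kind is unavoidable.

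## 6 Computational considerations

For binary chains the test is elementary. Let $\theta$ be the stationary probability of state 1, and let $[x_1\cdots x_l]$ be the indicator that the series begins with $x_1,\dots,x_l$. Then (1) holds with $n=4$, weight $w=\Gamma_{01}\Gamma_{10}(\Gamma_{01}+\Gamma_{10})$, and
$$U_2=[101]-[1001],\qquad U_1=U_2+[1010],\qquad U_0=U_2+2[1010]+[010]-[0110].$$
By Theorem 5, three observations are not enough. The weight cannot be dispensed with at any length. The product of $\Gamma_{01}+\Gamma_{10}$ and the expectation of any statistic is a polynomial, whereas $(\Gamma_{01}+\Gamma_{10})\theta^2=\Gamma_{01}^2/(\Gamma_{01}+\Gamma_{10})$ is not.

For $s$ states, the statistics can be tabulated once, after which the cost is linear in $k$. Longer series, possibly of unequal lengths, are handled by averaging $U_j$ over windows of length $n$, which preserves (1).

The rules of Theorems 1 and 3 are explicit, but they contain many signed terms, and their variance may be large relative to the weight. They establish what can be done with a bounded length. No claim is made about their performance for moderate $k$.

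## 7 Conclusions and future work

Estimable parameters can be compared across many populations from series of fixed length, even when each series has its own unknown dynamics, in the three classes of Section 3. Under Assumption 2, the necessary length was found exactly for finite Markov chains, and up to a term free of $m$ for processes of known finite rank.

The exact value of $n^*(\mathcal F_d)$ remains open. So does consistency for autoregressions with repeated roots or with nonpolynomial kernels. For applications, the main task is to choose, among the statistics satisfying (1), those with the best ratio of weight to standard deviation. Spatial dependence has not been addressed.

## 8 Proofs

Throughout, $C$ denotes a generic positive constant.

**Proof of Lemma 1.** By Chebyshev's inequality, $\bar U_0=k^{-1}\sum_iw_i+O_{\mathbb P}(k^{-1/2})$. So $\bar U_0\ge1/(2M)$ with probability tending to one. The variable $\bar U_1-\theta_w\bar U_0$ is centred and has variance $O(1/k)$. Hence $\hat\theta-\theta_w=O_{\mathbb P}(k^{-1/2})$.

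Let $\bar L$ be the average of the $L_i$. Completing the square gives
$$T_k=\bar L-\bar U_0(\hat\theta-\theta_w)^2=\bar L+O_{\mathbb P}(1/k). \tag{5}$$
By (1), $\mathbb E(L_i)=w_i(\theta_i-\theta_w)^2$. So $\bar L$ has mean $D_k^w$ and variance $V_k/k\le C/k$. ∎

For the next two proofs, let $\mathcal G$ be the set of indicators of a countable algebra that generates the Borel sets of $E$. It contains the constant 1. A *word* is a finite, possibly empty, sequence $\omega=(g_1,\dots,g_l)$ in $\mathcal G$, and $A_\omega=A_{g_1}\cdots A_{g_l}$. We write $\Gamma=A_1$.

**Lemma 2.** *Let $(\pi,A,v)$ be a representation of size $d$ of $P\in\mathcal F_d$. Then $\operatorname{adj}(I-\Gamma)=\tau\,v\pi$ for some $\tau>0$. Moreover, the matrices $A_\omega$ with $\omega$ of length at most $3(d-1)$ span all $d\times d$ matrices.*

**Proof.** The span of the vectors $A_{g_1}\cdots A_{g_l}v$ is invariant under every $A_g$, and restriction to it gives another representation. By minimality, this span is $\mathbb R^d$. Likewise, the rows $\pi A_{g_1}\cdots A_{g_l}$ span all rows.

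It follows from (3) that each entry of $A_g$ is the integral of $g$ against a finite signed measure. A linear form that vanishes at $A_g$ for all $g\in\mathcal G$ therefore vanishes at every $A_g$. So words suffice in both spans. The span generated by the words of length at most $l$ grows strictly with $l$ until it stabilizes. Hence words of length at most $d-1$ suffice.

Inserting the function 1 at either end of the product in (3) does not change its expectation. Thus $\pi\Gamma=\pi$ and $\Gamma v=v$. Also $\pi v=1$. The numbers $\pi A_\omega\Gamma^lA_{\omega'}v$ are probabilities, and by ergodicity their Cesàro means in $l$ converge to $(\pi A_\omega v)(\pi A_{\omega'}v)$. So the powers of $\Gamma$ are bounded, and their Cesàro means converge to $v\pi$.

The decomposition $\mathbb R^d=\mathbb Rv\oplus\ker\pi$ is invariant under $\Gamma$. The restriction $\Gamma'$ of $\Gamma$ to $\ker\pi$ has its eigenvalues in the closed unit disc, and none equals 1. Therefore $\tau=\det(I-\Gamma')>0$ and $\operatorname{adj}(I-\Gamma)=\tau v\pi$.

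By (A.1), $v\pi$ is a polynomial in $\Gamma$ of degree at most $d-1$. The matrices $(A_\omega v)(\pi A_{\omega'})$, with both words of length at most $d-1$, span all matrices. This gives the last claim. ∎

**Proof of Theorem 1.** Let $N=d^2$. For a list $\mathbf B=(B_1,\dots,B_N)$ of $d\times d$ matrices, let $\Delta(\mathbf B)$ be the determinant of their $N\times N$ array of entries.

*Step 1: scalar factors.* By (A.2), there is a noncommutative polynomial $q_0(x_1,\dots,x_N;y_1,\dots,y_N)$, linear in each variable, whose value at $x=\mathbf B$, $y=\mathbf B'$ is $\Delta(\mathbf B)\Delta(\mathbf B')I$. Introduce one more variable $z$. For a polynomial $q$ that is linear in each $x_a$, put
$$\partial_jq=\frac1d\sum_{a=1}^Nq(x_1,\dots,z^jx_a,\dots,x_N;y;z).$$
Left multiplication by $\Gamma^j$ is a linear map on $d\times d$ matrices with trace $d\operatorname{tr}(\Gamma^j)$. Hence
$$\sum_{a=1}^N\Delta(B_1,\dots,\Gamma^jB_a,\dots,B_N)=d\operatorname{tr}(\Gamma^j)\,\Delta(\mathbf B).$$
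Starting from $q_0$ and evaluating at $z=\Gamma$, each application of $\partial_j$ thus multiplies the value by $\operatorname{tr}(\Gamma^j)$. It raises the degree by $j$.

Let $e_a(\Gamma)$ be the $a$-th elementary symmetric function of the eigenvalues of $\Gamma$. By Newton's identities, it is a fixed linear combination of products $\prod_l\operatorname{tr}(\Gamma^{j_l})$ with $\sum_lj_l=a$.

Now fix a list $\Omega=(\omega_1,\dots,\omega_N)$ of words of length at most $3(d-1)$, and put $\Delta_\Omega=\Delta(A_{\omega_1},\dots,A_{\omega_N})$. Substitute $\omega_a$ for both $x_a$ and $y_a$, and the one-letter word $(1)$ for $z$. For each $\mathbf a=(a_1,\dots,a_{r-1})\in\{0,\dots,d-1\}^{r-1}$, we obtain a formal combination of words $\sum_\omega c_\omega\,\omega$ such that
$$\sum_\omega c_\omega A_\omega=\Delta_\Omega^2\prod_{j=1}^{r-1}e_{a_j}(\Gamma)\,I \tag{6}$$
in every representation of size $d$. Its words have length at most $6d^2(d-1)+\sum_ja_j$. The sum $\sum_\omega|c_\omega|$ is bounded by a constant depending only on $d$ and $r$.

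*Step 2: the statistic.* Let $Z_{\Omega,\mathbf a}(t)$ be obtained from this combination by replacing each word $(g_1,\dots,g_l)$ with $g_1(X_{t+1})\cdots g_l(X_{t+l})$. Define
$$U_\Omega(F)=\sum_{\mathbf a,\mathbf b}(-1)^{a_1+\dots+a_{r-1}}\,F(X_{t_1},\dots,X_{t_r})\,Z_{\Omega,\mathbf a}(t_r).$$
The sum runs over nonnegative integers with $a_j+b_j\le d-1$ for $j=1,\dots,r-1$. The times are $t_1=1$ and $t_{j+1}=t_j+b_j+1$. The last time used is at most
$$r+(r-1)(d-1)+6d^2(d-1)=n.$$

*Step 3: its expectation.* Let $F=f_1\otimes\dots\otimes f_r$ and $J=\operatorname{adj}(I-\Gamma)$. By (3), (6) and (A.1),
$$\mathbb E_P\{U_\Omega(F)\}=\Delta_\Omega^2\;\pi A_{f_1}JA_{f_2}J\cdots JA_{f_r}v .$$
If $P\in\mathcal F_d$, Lemma 2 turns the right side into $\Delta_\Omega^2\tau^{r-1}\prod_j\int f_j\,d\mu_P$. If $P$ has smaller rank, pad a minimal representation with zeros to size $d$. Then $\Delta_\Omega=0$, so the expectation vanishes.

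There are countably many lists $\Omega$. Choose positive numbers $\beta_\Omega$ with sum one, and let $U=\sum_\Omega\beta_\Omega U_\Omega$. The series converges uniformly. Equation (2) holds for product functions, with
$$w(P)=\tau^{r-1}\sum_\Omega\beta_\Omega\Delta_\Omega^2$$
on $\mathcal F_d$ and $w(P)=0$ at smaller ranks. Both sides of (2) are integrals of $F$ against finite signed measures on $E^r$, so (2) holds for all bounded measurable $F$. Finally, on $\mathcal F_d$, Lemma 2 provides a list with $\Delta_\Omega\ne0$. ∎

**Proof of Theorem 2.** Let $\tau_x$ and $\tau$ be as in (A.3). Put $H=\Gamma_{12}\Gamma_{23}\cdots\Gamma_{s1}$ and $w=H\tau^{r-1}$. By linearity, it suffices to find an unbiased estimator of
$$w\,\pi_{x_1}\cdots\pi_{x_r}=\pi_{x_1}H\,\tau_{x_2}\cdots\tau_{x_r}$$
for each $(x_1,\dots,x_r)$.

Call the product of the transition probabilities along a cycle its weight. Expanding the determinant, $\tau_x$ is a signed sum of products of weights of cycles, loops included, of total length at most $s-1$. So the target is a fixed linear combination of terms $\pi_{x_1}H\prod_c\operatorname{weight}(c)$, in which the cycles $c$ have total length at most $(r-1)(s-1)$.

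Each such term is the probability that the chain begins with a specific path. Start at $x_1$, go once around $1\to2\to\dots\to s\to1$, and traverse each cycle $c$ on reaching a chosen one of its states. The path has at most $s+(r-1)(s-1)$ steps, hence at most $r(s-1)+2$ terms. Replace each probability by the indicator of its path. ∎

**Proof of Theorem 3.** Joint moments of order at most $\ell+2p$ are continuous in the autoregressive coefficients, and so is the weight found below. We may therefore verify (2) for distinct nonzero roots only. By linearity, take $F=\prod_{i\le r}x_i^{l_i}$ with $\sum_il_i\le\ell$.

*Step 1: expansion of a moment.* We have $X_j=c+\sum_{l\ge0}\psi_l\xi_{j-l}$, where
$$\psi_l=\sum_ac_a\rho_a^l,\qquad c_a=\frac{\rho_a^{p-1}}{\prod_{b\ne a}(\rho_a-\rho_b)}.$$
The autocovariance at lag $g\ge0$ is $\sum_a\gamma_a\rho_a^g$, with $\gamma_a=\sigma^2c_a/\prod_b(1-\rho_a\rho_b)$. Thus
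$$\prod_a\gamma_a=\frac{\sigma^{2p}(\rho_1\cdots\rho_p)^{p-1}}{S_1(\rho)},\qquad S_1(\rho)=\prod_{a\ne b}(\rho_a-\rho_b)\prod_{a,b}(1-\rho_a\rho_b). \tag{7}$$

Consider slots $i=1,\dots,r+2p$ at times $t_1=1$ and $t_i=t_{i-1}+g_i$, with gaps $g_i\ge0$. Let
$$Y_g(F)=F(X_{t_1},\dots,X_{t_r})\prod_{j=1}^{2p}X_{t_{r+j}} .$$
This is a product of linear factors. We call the last $2p$ of them *probes*.

Expand its expectation into cumulants, over the partitions of the factors into blocks. A singleton contributes $c$. A block of size at least two, whose first slot has time $t^*$, contributes a cumulant of $\xi$ times $\sum_{l\ge0}\prod\psi_{t-t^*+l}$, the product running over the times $t$ of its factors. Substitute $\psi_l=\sum_ac_a\rho_a^l$ for each factor outside the first slot of its block. In each resulting term, such a factor *carries* one root $\rho_a$ and contributes $\rho_a^{t-t^*}$. We obtain a finite sum
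$$\mathbb E\{Y_g(F)\}=\sum_{\text{terms}}\kappa\prod_{i=2}^{r+2p}y_i^{g_i},$$
where the coefficients $\kappa$ do not depend on $g$. Here $y_i$ is the product of the roots carried by the factors in slots $\ge i$ whose block begins in a slot $<i$.

Given a polynomial $\Psi(y)=\sum_gb_gy^g$, the statistic $U(F)=\sum_gb_gY_g(F)$ has length at most $1+\deg\Psi$ and expectation $\sum_{\text{terms}}\kappa\,\Psi(y)$. We choose $\Psi$ to annihilate the unwanted terms.

*Step 2: isolating the probes.* Put $y_{r+2p+1}=1$ and $z_j=y_{r+j}/y_{r+j+1}$. If probe $j$ is not the first factor of its block, call it *closing*. Then $z_j$ is the root it carries. Otherwise call it *opening*. Then $1/z_j$ is the product of the roots carried by the rest of its block. Let
$$\Psi_1=\prod_j(z_j-1)\prod_{j<j'}(z_j-z_{j'})\ {\prod_{j<j'}}'(z_jz_{j'}-1),$$
where the last product omits the pairs $(2a-1,2a)$.

Consider a term with $\Psi_1\ne0$. By the second product, the closing probes carry distinct roots, so there are at most $p$ of them. By the first product, no probe is a singleton, so the block of each opening probe contains a closing probe. Since there are $2p$ probes, there are exactly $p$ of each kind, and every block containing a probe is a pair of probes. Such a pair has $z_jz_{j'}=1$. By the third product, the pairs are $(1,2),\dots,(2p-1,2p)$.

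Consequently $y_{r+2a-1}=1$ for every $a$, and the numbers $u_a=y_{r+2a}$ are a permutation of the roots.

*Step 3: separating the other slots.* Let
$$\Psi_2=\prod_{i=2}^r\ \prod_{\beta}(y_i-u_1^{\beta_1}\cdots u_p^{\beta_p}),$$
where $\beta$ runs over the nonnegative integer vectors with $1\le\sum_a\beta_a\le\ell$. Among the terms left by Step 2, $\Psi_2$ annihilates those in which a block meets two of the first $r$ slots. In the remaining terms, every $y_i$ other than $u_1,\dots,u_p$ equals 1. For each permutation of the roots, their coefficients add up to
$$\prod_{i\le r}\mathbb E(X_1^{l_i})\prod_a\gamma_a=\int F\,d\mu_P^{\otimes r}\ \prod_a\gamma_a .$$

*Step 4: the weight.* Since $\Psi_1$ has degree $4p-2$ in each $z_j$, the function $\Psi_0=(y_{r+1}\cdots y_{r+2p})^{4p-2}\Psi_1\Psi_2$ is a polynomial in $y$. Let $S_0(u)$ be its value when all variables other than $u_1,\dots,u_p$ equal 1, so that $z=(1/u_1,u_1,\dots,1/u_p,u_p)$.

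The polynomial $S_0$ is symmetric, because permuting these pairs is an even permutation of the $z_j$. So $S_0(\rho)$ is real. None of its factors vanishes at distinct nonzero points of the open unit disc. For $p=1$,
$$S_0(u)=-(1-u)^2(1-u^2)\prod_{\beta=1}^{\ell}(1-u^\beta)^{r-1},$$
which does not vanish at $u=0$ either.

Take $\Psi=\Psi_0\,S_0(u)S_1(u)(u_1\cdots u_p)^{p-1}$. By (7), equation (2) holds with
$$w=p!\,\sigma^{2p}\,S_0(\rho)^2(\rho_1\cdots\rho_p)^{2p-2}.\qquad∎$$

**Proof of Theorem 4.** Lyapunov's theorem and (5) show that $\sqrt k(T_k-D_k^w)/\sqrt{V_k}$ is asymptotically standard normal. Moreover,
$$\hat L_i-L_i=(\hat\theta-\theta_w)\{(\hat\theta+\theta_w)U_{i0}-2U_{i1}\},$$
so $k^{-1}\sum_i(\hat L_i-L_i)^2=O_{\mathbb P}(1/k)$. Applying Chebyshev's inequality to $k^{-1}\sum_iL_i^2$, we get
$$S_k^2=V_k+\Lambda_k+o_{\mathbb P}(1),\qquad 0\le\Lambda_k=\frac1k\sum_i\{\mathbb E(L_i)\}^2-(D_k^w)^2\le CD_k^w .$$
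Along a subsequence on which $\sqrt kD_k^w$ is bounded, $S_k^2/V_k\to1$ in probability, and Slutsky's theorem applies. Along one on which $\sqrt kD_k^w\to\infty$, both terms in the statement tend to one, because $V_k\le C$ and $S_k=O_{\mathbb P}(1)$. Every subsequence contains a subsequence of one of these two kinds. ∎

**Proof of Proposition 1.** Let $b=\{\theta(P)-\theta(P')\}^2$ and $\eta_k=\max(k^{-3/4},4\delta_k/b)$. Independently for each $i$, take $P_i=P'$ with probability $\eta_k$, and $P_i=P$ otherwise. Then $D_k\ge\delta_k$ with probability tending to one.

The $\chi^2$ divergence of the resulting law of the data from $(P^{(n)})^{\otimes k}$ is
$$\{1+\eta_k^2\,\chi^2(P'^{(n)}\,\|\,P^{(n)})\}^k-1\to0 .$$
So the rejection probabilities under the two laws differ by $o(1)$. ∎

Before proving Theorems 5 and 6, we give two auxiliary results. A *confounding pair* at length $n$ consists of finitely supported probability measures $\nu_0,\nu_1$ on $\mathcal C$ such that
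$$\int P^{(n)}d\nu_0=\int P^{(n)}d\nu_1,$$
with $\theta$ constant on the support of $\nu_0$ and not constant on that of $\nu_1$.

**Lemma 3.**

(a) *If a confounding pair exists at length $n$, then $\theta$ is not testable at length $n$.*

(b) *Let $\mathcal C$ consist of laws on a finite set $E_0$, and let $\mathcal N=\{P\in\mathcal C:\theta(P)=t\}$ be a nonempty proper subset. Suppose that every $\psi:E_0^n\to\mathbb R$ whose expectation is nonnegative on $\mathcal C$ and zero on $\mathcal N$ has zero expectation throughout $\mathcal C$. Then a confounding pair exists at length $n$.*

**Proof.** (a) Draw $P_1,\dots,P_k$ independently from $\nu_0$ or from $\nu_1$. The data have the same law in both cases. In the first case $H_0$ holds. In the second, $D_k$ converges in probability to the variance of $\theta$ under $\nu_1$. Let $\delta$ be half of that variance and $\mathcal K$ the union of the supports. Then the minimum power of any test is at most its size plus $o(1)$.

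(b) Let $K_0\subset K$ be the convex hulls of the laws $P^{(n)}$ over $\mathcal N$ and over $\mathcal C$. Take $x\in\operatorname{ri}K_0$.

Suppose that $x\notin\operatorname{ri}K$. By (C3), there is a $\psi$ whose expectation is nonnegative on $K$, zero at $x$, and not identically zero on $K$. By (C2), it is zero on $K_0$. This contradicts the hypothesis.

So $x\in\operatorname{ri}K$. By (C2), $x$ is a finite mixture over $\mathcal C$ that charges both a law in $\mathcal N$ and a law outside it. This mixture is $\nu_1$. A representation of $x$ as an element of $K_0$ gives $\nu_0$. ∎

**Lemma 4.** *Let $O\subset\mathbb R^N$ be open and convex, and let $f$ be an irreducible real polynomial that takes both signs on $O$. If a polynomial $G$ is nonnegative on $O$ and vanishes on $O\cap\{f=0\}$, then $f^2$ divides $G$.*

**Proof.** Choose affine coordinates $(x',x_N)$ such that, for all $x'$ in some ball, the segment $\{x'\}\times[0,1]$ lies in $O$ and $f(x',0)<0<f(x',1)$. On each segment, mark a point at which $f$ changes sign.

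Any polynomial $G'$ that vanishes at all marked points is divisible by $f$. Otherwise, by Gauss's lemma, the ideal $(f,G')$ would contain a nonzero polynomial in $x'$ alone, and this polynomial would vanish on the ball.

Hence $f$ divides $G$. Since $G\ge0$, the quotient $G/f$ also vanishes at the marked points. So $f$ divides it too. ∎

Under Assumption 2, let $Q=\prod_jQ_j$ be the homogeneous polynomial of degree $m$ in $s$ variables that equals $\theta-t$ on the simplex. Here the $Q_j$ are the homogenized irreducible factors, with degrees $m_j$. The vertex corresponding to $x\in E_0$ is denoted by $\delta_x$.

**Proof of Theorem 5.** The upper bound follows from Theorem 2 with $r=2m$ and Lemma 1.

For the lower bound, use the off-diagonal entries of $\Gamma$ as coordinates. Then $\mathcal M_\varepsilon$ is open and convex. Let $\psi$ have an expectation that is nonnegative on $\mathcal M_\varepsilon$, zero where $\theta=t$, and not identically zero. By Lemma 3, it suffices to show that $n\ge2m(s-1)+2$.

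By (A.3),
$$G=\tau\,\mathbb E(\psi)=\sum_{x_1,\dots,x_n}\psi(x_1,\dots,x_n)\,\tau_{x_1}\Gamma_{x_1x_2}\cdots\Gamma_{x_{n-1}x_n}$$
is a nonzero polynomial of degree at most $s+n-2$.

*Step 1: the polynomials $f_j=Q_j(\tau_1,\dots,\tau_s)$ are irreducible.* Substitute $\Gamma_{xy}=u_xb_{xy}$ for $x\ne y$, and work over the field $\mathbb K=\mathbb R(b)$. Then $\tau_x$ becomes $\tau_x(b)\prod_{y\ne x}u_y$, and $f_j$ becomes
$$\tilde f_j=(u_1\cdots u_s)^{m_j}\,Q_j\big(\tau_1(b)/u_1,\dots,\tau_s(b)/u_s\big).$$

The polynomial $Q_j$ stays irreducible over the purely transcendental extension $\mathbb K$. It is not a monomial, since it changes sign on the open simplex. So it is irreducible as a Laurent polynomial. The substitution of $\tau_x(b)/u_x$ for its variables is an isomorphism of Laurent polynomial rings. Thus, in any factorization of $\tilde f_j$ in $\mathbb K[u]$, one factor is a monomial.

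At $u_y=0$, only $\tau_y$ is nonzero, and $\tilde f_j=\tau_y^{m_j}Q_j(\delta_y)\ne0$. So no $u_y$ divides $\tilde f_j$, and $\tilde f_j$ is irreducible in $\mathbb K[u]$. A proper factorization of the homogeneous polynomial $f_j$ would give factors of $\tilde f_j$ of positive degree in $u$. Hence $f_j$ is irreducible.

*Step 2: divisibility.* The i.i.d. laws with full support belong to $\mathcal M_\varepsilon$, and at these laws $f_j=Q_j(\pi)$. So the $f_j$ are pairwise nonproportional and take both signs on $\mathcal M_\varepsilon$. Also, $\theta=t$ wherever some $f_j$ vanishes in $\mathcal M_\varepsilon$. Lemma 4 gives
$$G=Q(\tau_1,\dots,\tau_s)^2R$$
for a nonzero polynomial $R$.

*Step 3: absorbing states.* Set the off-diagonal entries of row $x$ to zero in this polynomial identity. Then $\tau_y=0$ for $y\ne x$, and $\Gamma_{xx}=1$. The identity becomes
$$\tau_x\,\psi(x,\dots,x)=\tau_x^{2m}\,Q(\delta_x)^2R .$$
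Since $\tau_x$ is not constant and $Q(\delta_x)\ne0$, $R$ vanishes identically on this subspace. Thus every monomial of $R$ contains a variable from row $x$. As $x$ is arbitrary, $\deg R\ge s$.

Comparing degrees gives $s+n-2\ge2m(s-1)+s$. ∎

For the last proof, fix a finite set $E_0$ with at least two points. A *$d$-state model* consists of nonnegative $d\times d$ matrices $A(x)$, $x\in E_0$, whose sum $\Gamma$ is stochastic, together with a stationary probability vector $\pi$ of $\Gamma$ with positive entries. It defines the stationary law
$$P^{(l)}(x_1,\dots,x_l)=\pi A(x_1)\cdots A(x_l)\mathbf 1,$$
which has rank at most $d$. If all entries of all $A(x)$ are positive, we call the model *positive*. The law is then ergodic. Let $\mathcal U_d\subset\mathcal F_d$ be the set of laws of rank exactly $d$ given by positive $d$-state models.

**Lemma 5.** *Let $P$ be given by a $d$-state model whose marginal law $\mu$ has full support. Then $P^{(n)}$ is a limit of laws $\tilde P^{(n)}$ with $\tilde P\in\mathcal U_d$ and $\mu_{\tilde P}=\mu$.*

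**Proof.** Parametrize the models by $\phi_{ab}(x)=\pi_aA_{ab}(x)$. Those with marginal $\mu$ form the convex set of nonnegative arrays with
$$\sum_{b,x}\phi_{ab}(x)=\sum_{b,x}\phi_{ba}(x)>0\ \text{ for all } a,\qquad \sum_{a,b}\phi_{ab}(x)=\mu(x)\ \text{ for all } x.$$
This set contains the positive array $\mu(x)/d^2$, so the positive arrays are relatively open and dense in it. All path probabilities are rational functions of $\phi$ without poles on the set.

Fix $x_0\in E_0$, and let $c_l=\mathbb P(X_1=X_{l+2}=x_0)$. By (3), the determinant $\det(c_{l+l'})_{0\le l,l'<d}$ vanishes when the rank is below $d$. As it is rational in $\phi$, it suffices to find one model with marginal $\mu$ at which it is nonzero.

Let the hidden state move deterministically around a cycle of length $d$. Let it emit from $\mu+(d-1)\zeta$ in one state and from $\mu-\zeta$ in the others. Here $\zeta$ is a small signed measure of total mass zero with $\zeta(x_0)\ne0$. Then
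$$c_l=\mu(x_0)^2-\zeta(x_0)^2+d\,\zeta(x_0)^2\,1\{d\text{ divides }l+1\}.$$
The determinant is $\pm\, d^d\mu(x_0)^2\zeta(x_0)^{2d-2}\ne0$. ∎

**Proof of Theorem 6.** The upper bound in (a) and the sufficiency in (b) follow from Theorem 1 with $r=2m$ and Lemma 1.

*Lower bound in (a).* We apply Lemma 3 to $\mathcal U_d$. Let $\psi$ have an expectation that is nonnegative on $\mathcal U_d$, zero where $\theta=t$, and not identically zero. By Lemma 5, the same holds on the set $O$ of all positive $d$-state models.

As affine coordinates, use the off-diagonal entries $A_{ab}(x)$, $a\ne b$, and the emission laws $\lambda_a(x)=\sum_bA_{ab}(x)$, each of which has $s-1$ free coordinates. Then $O$ is open and convex. Define $\tau_a$ and $\tau$ from $\Gamma$ by (A.3). They involve only the off-diagonal coordinates. The function $G=\tau\,\mathbb E(\psi)$ is a nonzero polynomial of degree at most $d-1+n$. The marginal law is $\sum_a\tau_a\lambda_a/\tau$.

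Put $f_j=Q_j(\sum_a\tau_a\lambda_a)$. Its terms of degree $m_j$ in $\lambda_a$ alone have coefficients that are constant multiples of $\tau_a^{m_j}$, not all zero. In particular, $\deg f_j=m_jd$.

Work over the field of rational functions of the off-diagonal coordinates. There $f_j$ is, up to a scalar, an irreducible factor of $\theta-t$ composed with the surjective affine map $\lambda\mapsto\sum_a\tau_a\lambda_a/\tau$. It is therefore irreducible over that field. So, in any factorization of $f_j$, one factor is free of $\lambda$. That factor divides every $\tau_a^{m_j}$. Since $\tau_a$ involves no coordinate of row $a$, the factor is constant. Hence $f_j$ is irreducible.

The models $A_{ab}(x)=\mu(x)/d$ show that the $f_j$ are pairwise nonproportional and change sign on $O$. Lemma 4 gives $G=Q(\sum_a\tau_a\lambda_a)^2R$ with $R\ne0$.

Set the off-diagonal coordinates of row $a$ to zero. The identity becomes
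$$\tau_a\int\psi\,d\lambda_a^{\otimes n}=\tau_a^{2m}\,Q(\lambda_a)^2R .$$
The integral involves no off-diagonal coordinate, while $\tau_a$ does, because $d\ge2$. So $R$ vanishes on this subspace, for every $a$. As before, $\deg R\ge d$. Therefore $d-1+n\ge2md+d$, that is, $n\ge2md+1$.

*Necessity in (b).* Let $d'<d$ belong to $\mathcal D$, and fix any $n$. We construct a confounding pair.

There is a finite $E_0$ on whose simplex $\theta$ is not constant, since otherwise the symmetric kernel $h$ would be constant. Fix a law $\mu_0$ with full support on $E_0$, and let
$$K_0=\operatorname{conv}\{P^{(n)}:P\in\mathcal U_d,\ \mu_P=\mu_0\},\qquad K_1=\operatorname{conv}\{P^{(n)}:P\in\mathcal U_{d'}\}.$$
Take $y\in\operatorname{ri}K_1$, and write it as a finite mixture $y=\sum_j\beta_j\tilde P_j^{(n)}$ with $\tilde P_j\in\mathcal U_{d'}$. For small $\eta>0$, each $\mu_j=(\mu_0-\eta\,\mu_{\tilde P_j})/(1-\eta)$ is a law with full support. Put
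$$y'=\sum_j\beta_j\big\{\eta\tilde P_j^{(n)}+(1-\eta)\mu_j^{\otimes n}\big\}.$$

Each law in braces comes from a block-diagonal $d$-state model with marginal $\mu_0$, which uses $d'$ states for $\tilde P_j$ and $d-d'$ states for the i.i.d. part. By Lemma 5, $y'\in\operatorname{cl}K_0$. The same lemma gives $\mu_j^{\otimes n}\in\operatorname{cl}K_1$. So $y'\in\operatorname{ri}K_1$ by (C1).

Lemma 5 also provides $P^*\in\mathcal U_{d'}$ with $\theta(P^*)\ne\theta(\mu_0)$. By (C2), $y'$ is a finite mixture over $\mathcal U_{d'}$ that charges $P^*$.

Finally, take $x\in\operatorname{ri}K_0$. By (C1), $(x+y')/2\in K_0$, and this gives $\nu_0$. The average of the mixtures representing $x$ and $y'$ gives $\nu_1$. Lemma 3(a) completes the proof. ∎

## A Classical results on matrices

**The adjugate.** For a $d\times d$ matrix $\Gamma$, with $e_0(\Gamma)=1$, the Cayley–Hamilton theorem gives
$$\operatorname{adj}(I-\Gamma)=\sum_{a,b\ge0,\ a+b\le d-1}(-1)^ae_a(\Gamma)\,\Gamma^b. \tag{A.1}$$

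**Regev's polynomial.** Let $N=d^2$, and let $\sigma,\sigma'$ be permutations of $1,\dots,N$. Cut each of the products $x_{\sigma(1)}\cdots x_{\sigma(N)}$ and $y_{\sigma'(1)}\cdots y_{\sigma'(N)}$ into consecutive pieces of lengths $1,3,\dots,2d-1$. Multiply the pieces in alternating order: the first $x$-piece, the first $y$-piece, the second $x$-piece, and so on. Let $\mathcal R_d$ be the sum of these monomials with signs $\operatorname{sgn}(\sigma)\operatorname{sgn}(\sigma')$.

Formanek (1987) proved that, on $d\times d$ matrices over a field of characteristic zero, $\mathcal R_d$ takes only scalar values and is not identically zero. Since it is multilinear and alternating in each set of variables,
$$\mathcal R_d(\mathbf B;\mathbf B')=c_d\,\Delta(\mathbf B)\Delta(\mathbf B')\,I,\qquad c_d\ne0. \tag{A.2}$$

**Stationary laws.** Let $\Gamma$ be an irreducible stochastic matrix, and let $\tau_x$ be the minor of $I-\Gamma$ obtained by deleting row and column $x$. By the Markov chain tree theorem, $\tau_x>0$ and the stationary law is
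$$\pi_x=\tau_x/\tau,\qquad \tau=\sum_x\tau_x. \tag{A.3}$$
As a polynomial in the off-diagonal entries of $\Gamma$, $\tau_x$ does not involve row $x$ and is homogeneous of degree one in each other row.

## B Relative interiors

A nonempty convex set $K$ in a finite-dimensional space has a nonempty relative interior $\operatorname{ri}K$. The following facts are Theorem 6.1, Theorem 6.4 and Corollary 11.6.2 of Rockafellar (1970).

**(C1)** If $x\in\operatorname{ri}K$, $y\in\operatorname{cl}K$ and $0<\eta\le1$, then $\eta x+(1-\eta)y\in\operatorname{ri}K$.

**(C2)** If $x\in\operatorname{ri}K$ and $y\in K$, then $x=\eta y+(1-\eta)y'$ for some $\eta\in(0,1)$ and $y'\in K$.

**(C3)** If $x\in K\setminus\operatorname{ri}K$, then some linear function that is not constant on $K$ attains its minimum over $K$ at $x$.
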